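# Attaining Traces Through the Jacobian Kernel: A Logarithmic Threshold for Real Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A feasible semidefinite relaxation reduces a system of real quadratic equations to the form $x^\top Ax=\operatorname{tr}A$, where $A$ ranges over an $m$-dimensional space of symmetric $n\times n$ matrices. A Gaussian vector satisfies these equations on average. When does one vector satisfy them exactly? Barvinok and Rudelson proved that it suffices for $\eta=\|\sum_iA_i^2\|_2$, computed in an orthonormal basis of the space, to be at most a constant times $1/m$. That criterion never covers more than $O(\sqrt n)$ equations, and its proof does not construct a solution. We prove that $\eta\le c/\log(2m)$ suffices, and give a randomized polynomial-time algorithm that converges geometrically to an exact solution. The new criterion covers systems with order $n/\log n$ equations and assumes no randomness in the coefficients. It is optimal up to the logarithm, since there are unsolvable systems with $\eta$ arbitrarily close to $1/2$. The construction moves only inside the Jacobian kernel, where every slope vanishes, and chooses the covariance of each move by matching traces. It also gives an exact rank bound for semidefinite programs, and pure quantum states with prescribed marginals within a logarithmic factor of the parameter count.

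## 1 Introduction

A trace is an average over directions, and several such averages need not be attained by any single direction. This is what separates a quadratic system from its semidefinite relaxation. To solve $x^\top Q_ix=b_i$, one first seeks $X_0\succeq0$ with $\operatorname{tr}(Q_iX_0)=b_i$. If there is none, the system is unsolvable. Otherwise, substituting $X_0^{1/2}x$ for $x$ shows that it is enough to solve

$$
x^\top Ax=\operatorname{tr}A\qquad\text{for all }A\in V, \tag{1}
$$

where $V$ is spanned by the matrices $X_0^{1/2}Q_iX_0^{1/2}$.

Barvinok and Rudelson (2022) found an efficiently checkable sufficient condition for (1). Let $A_1,\dots,A_m$ be an orthonormal basis of $V$ for the inner product $\operatorname{tr}(AB)$, and set

$$
\eta(V)=\Big\|\sum_{i=1}^mA_i^2\Big\|_2 .
$$

The sum does not depend on the basis. They proved that (1) is solvable when $\eta(V)\le c_0/m$, for an absolute constant $c_0>0$.

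The sum has trace $m$, so $\eta(V)\ge m/n$. One can read $\eta(V)$ as the number of equations per variable in the most crowded direction. Counting parameters suggests that a small constant should be enough, whereas the factor $1/m$ forces $m=O(\sqrt n)$. Their theorem thus leaves a question open: *does solvability require $\eta(V)$ to decay polynomially in $m$, and can the promised solution be found efficiently?*

Our starting point is the study of subgroup loss gaps under low-rank adaptation by Jalal, Deb and Salekin (2026). They split a change of loss into slope and curvature terms, and pull the Fisher information back through the Jacobian of the parameterization. They observe that once slopes match, definite curvature forces a gap to grow, while equal traces exclude definiteness. They also note that directions in the Jacobian kernel can act at second order. They restrict their analysis to the complement of that kernel. We build a solution entirely out of kernel moves. Our contributions:

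- **We replace $1/m$ by $1/\log m$.** System (1) has a nonsingular solution whenever $\eta(V)\le c/\log(2m)$ (Theorem 1). No constant above $1/2$ suffices (Proposition 4).
- **We construct the solution.** Each round solves one semidefinite program to constant accuracy and divides the error bound by $100$ (Theorem 2).
- **We identify when the kernel retains all traces.** A lower bound on the Jacobian and a weighted bound on the reachable Fisher are enough (Proposition 2). Both hold at a typical Gaussian point (Proposition 3).
- **We derive exact low-rank statements.** These concern semidefinite programs and quantum marginals, and both are tight up to a logarithm (Corollaries 1 and 3).

**Takeaways.** The restriction to $\sqrt n$ equations is not intrinsic. We determine the threshold for $\eta(V)$ within a factor $O(\log m)$, but do not decide whether that last factor is needed.

## 2 Related work

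**Criteria for real solvability.** The closest result is that of Barvinok and Rudelson (2022), proved by Fourier analysis and concentration of measure. To our knowledge its dependence on $m$ has not been improved. A different kind of criterion asks every nonzero form in the span to have about $m$ negative eigenvalues (Agrachev and Sachkov, 2004, Chapter 20). Proposition 1 is a version of that argument. Our main theorem allows forms of rank only $O(\log m)$. Related minimization arguments were recently used for forms over nonreal function fields (Beraldo, 2026) and for rank-two scalar compressions (Liu, 2026), where algebraic structure is available.

**Rank reduction and random systems.** A feasible semidefinite program with $m$ equations has a solution of rank at most $\sqrt{2m}$ (Barvinok, 1995; Pataki, 1998). For positive semidefinite constraint matrices, rank $O(\log m)$ satisfies the equations up to constant factors (So, Ye and Zhang, 2008). Our rank bound preserves the equations exactly. For systems with Gaussian coefficients, existence results and algorithms are known with linearly many equations (Subag, 2023; Montanari and Subag, 2023). Those results use the distribution of the coefficients, whereas ours applies to each system satisfying the criterion.

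**Constrained Gaussian moves.** Gaussian steps confined to a subspace, or with covariance chosen by a semidefinite program, come from discrepancy theory (Bansal, 2010; Lovett and Meka, 2015). Klartag (2018) runs a martingale inside a fiber of a holomorphic map. Our uniform nuclear-norm estimate adapts the comparison argument used for subspaces of $L_1$ (Talagrand, 1990; Cohen and Peng, 2015). Lemma 1 resembles the covariance estimate of Rudelson (1999), but its matrix does not have independent columns.

## 3 Reachable geometry of a quadratic system

The argument has three steps. Kernel moves add their quadratic values exactly (Section 3.1). Under two conditions on the current point, the kernel supports any prescribed traces (Section 3.2). Gaussian moves establish and preserve those conditions (Section 3.3). Proofs are in Appendix A.

### 3.1 Setup and the exact expansion

**Notation.** Throughout, $V$ is a space of real symmetric $n\times n$ matrices, of dimension $m\ge1$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Set $|A|=(A^2)^{1/2}$ and $A_\theta=\sum_i\theta_iA_i$. Let $\Pi$ be the orthogonal projection onto $V$. Two symmetric matrices are *trace-matched*, written $S\equiv S'$, if $\operatorname{tr}(AS)=\operatorname{tr}(AS')$ for every $A\in V$. Thus $S\equiv\Pi S$, and (1) says that $xx^\top\equiv I$. Logarithms are natural.

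**Reachable Fisher.** Let $q(x)=(x^\top A_ix)_{i\le m}$. Its Jacobian is $2J(x)$, where $J(x)$ is the $m\times n$ matrix with rows $(A_ix)^\top$. Define

$$
F(x)=J(x)^\top J(x)=\sum_iA_ixx^\top A_i .
$$

Up to a factor of $4$, this is the reachable Fisher, in the sense of Jalal, Deb and Salekin, of the Gaussian model with mean $q(x)$. For a standard Gaussian vector $g$ we have $\eta(V)=\|\mathbb EF(g)\|_2$.

**Kernel moves.** The expansion of $q$ has no remainder:

$$
q(x+w)-q(x)=\underbrace{2J(x)w}_{\text{slope}}+\underbrace{q(w)}_{\text{curvature}} .
$$

Consequently,

$$
w\in\ker J(x)\quad\Longrightarrow\quad (x+w)(x+w)^\top\equiv xx^\top+ww^\top . \tag{2}
$$

### 3.2 Two properties of the kernel: dimension and position

The kernel has codimension at most $m$. Since a traceless matrix cannot be positive definite on too large a subspace unless its spectrum is very uneven, this fact alone recovers the order $1/m$ for homogeneous systems.

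**Proposition 1 (What dimension gives).** *Suppose every matrix in $V$ is traceless and $\eta(V)<1/(4m)$. Then the forms in $V$ have a common nonzero zero.*

Counting dimensions says little about a form of rank much less than $m$, because the complement of the kernel could contain its entire range. We therefore measure the position of the kernel relative to each form. Define the *load* of $x$ by

$$
N(x)=\max\Big\{\sqrt{\operatorname{tr}\big(|A|F(x)\big)}:\ A\in V,\ \|A\|_*\le1\Big\}.
$$

This is a seminorm, since it is a maximum of the seminorms $x\mapsto\|J(x)|A|^{1/2}\|_F$.

**Proposition 2 (Trace matching inside the kernel).** *Suppose $J(x)J(x)^\top\succeq\frac14I$ and $N(x)\le\frac1{20}$. Let $K$ be the orthogonal projector onto $\ker J(x)$. For every symmetric $S$ there is a symmetric $C$ such that*

$$
C=KCK,\qquad C\equiv S,\qquad \|C-KSK\|_2\le\tfrac14\|S\|_2 .
$$

*Takeaway.* If $S$ is close to a positive multiple of the identity, then $C$ is a covariance matrix. A Gaussian move with that covariance has zero slope and, on average, exactly the curvature prescribed by $S$.

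### 3.3 What Gaussian moves preserve

**Proposition 3 (Gaussian estimates).** *Let $\eta(V)\le\eta\le1$, and put $L=\lceil\log(2m/\eta)\rceil$ and $\delta=\sqrt{\eta L}$. Assume $\delta\le1/16$. Let $g\sim\mathcal N(0,I)$ and $w\sim\mathcal N(0,C)$, where $0\preceq C\preceq sI$. Then:*

*(i)* $\mathbb E\|J(g)J(g)^\top-I\|_2\le5\delta$;

*(ii)* $\mathbb E\|J(w)\|_2^2\le(1+5\delta)s$;

*(iii)* $\mathbb E\|\Pi(ww^\top-C)\|_2\le5\delta s$;

*(iv)* $\mathbb EN(w)\le3\delta\sqrt s$.

Parts (i) and (iv) provide a starting point for Proposition 2. Parts (ii) and (iv) keep its hypotheses valid under moves of geometrically decreasing size. By (iii), the error of one move is small enough in operator norm to be absorbed into the covariance of the next.

### 3.4 The threshold and its limit

**Theorem 1 (Logarithmic threshold).** *If*

$$
\eta(V)\le\frac{10^{-10}}{\log(2m)}, \tag{3}
$$

*then (1) has a solution $x$ with $J(x)J(x)^\top\succeq\frac14I$.*

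In particular $x\ne0$, so the theorem also gives nontrivial zeros of traceless systems. Near $x$, the solutions form a smooth manifold of dimension $n-m$. We have not optimized the constant.

**Proposition 4 (No constant above one half).** *For every $s\ge2$ there is a space $V$ with $m=s(s+1)/2$ and $\eta(V)=\frac{s+1}{2(s-1)}$ for which (1) has no solution.*

**Table 1.** Sufficient conditions for (1), up to absolute constants.

| Result | Condition | Equations covered when $\eta(V)\asymp m/n$ | Constructs a solution |
|---|---|---|---|
| Barvinok and Rudelson (2022) | $\eta(V)\lesssim1/m$ | $\sqrt n$ | No |
| Theorems 1 and 2 | $\eta(V)\lesssim1/\log(2m)$ | $n/\log n$ | Yes |

## 4 From geometry to a computable solution

Set $t_k=100^{-k}$, $x_0=0$ and $E_0=0$. Round $k=0,1,2,\dots$ has three steps.

1. **Match traces.** Put $S_k=(t_k-t_{k+1})I+E_k$. If $k=0$, take $C_0=S_0$. Otherwise, let $K_k$ project onto $\ker J(x_k)$, and choose a symmetric $C_k$ minimizing
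$$
\|C-t_kK_k\|_2\quad\text{subject to}\quad C=K_kCK_k,\quad C\equiv S_k,
$$
to additive accuracy $t_k/10$. Halt if the constraints are inconsistent or the value found exceeds $t_k$.

2. **Sample.** Draw $w_k\sim\mathcal N(0,C_k)$ and put $E_{k+1}=\Pi(C_k-w_kw_k^\top)$. Redraw until $\|E_{k+1}\|_2\le t_{k+1}/4$ and
$$
J(w_0)J(w_0)^\top\succeq0.81\,I\quad(k=0),\qquad \|J(w_k)\|_2\le3\sqrt{t_k}\quad(k\ge1).
$$

3. **Move.** Set $x_{k+1}=x_k+w_k$.

**Theorem 2 (Geometric convergence).** *Assume (3). Each round uses at most two draws in expectation. With probability at least $79/80$, the procedure never halts, the iterates satisfy*

$$
|x_k^\top Ax_k-\operatorname{tr}A|\le\tfrac54\,100^{-k}\|A\|_*\qquad(A\in V,\ k\ge0),
$$

*and they converge to a solution $x$ of (1) with $J(x)J(x)^\top\succeq\frac14I$.*

**Cost.** We count real arithmetic operations, square roots and Gaussian samples. After division by $t_k$, Step 1 minimizes an operator norm over an affine space to constant accuracy. The search can be confined to a Frobenius ball of radius $\sqrt n$, so standard convex optimization takes $\operatorname{poly}(n)$ operations. Accuracy $\varepsilon$ therefore costs $\operatorname{poly}(n)\log(1/\varepsilon)$ operations in expectation.

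## 5 What does the threshold give at higher rank and for other targets?

**Exact rank reduction.** Allowing rank $r$ divides $\eta(V)$ by $r$.

**Corollary 1 (Low-rank solutions).** *Suppose $X_0\succeq0$ satisfies $\operatorname{tr}(Q_iX_0)=b_i$ for $i\le m$, and let $V=\operatorname{span}\{X_0^{1/2}Q_iX_0^{1/2}\}\neq\{0\}$. Then the same equations have a positive semidefinite solution of rank at most*

$$
\big\lceil10^{10}\,\eta(V)\log(2m)\big\rceil .
$$

*For every $s\ge1$ there is an instance with $\eta(V)=(s+1)/2$ that requires rank $s$.*

This improves on $\sqrt{2m}$ whenever $\eta(V)\ll\sqrt m/\log m$. The same reduction applied to the $1/m$ criterion gives only rank $O(1+m\,\eta(V))$.

**Other targets.** The identity can be replaced by any well-conditioned matrix.

**Corollary 2 (Conditioned targets).** *If $S\succ0$ has condition number at most $\kappa$ and $\kappa^2\eta(V)\log(2m)\le10^{-10}$, then $xx^\top\equiv S$ for some $x$.*

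**Quantum marginals.** Consider $\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_p}$, of dimension $D$, and a nonempty family $\mathcal S$ of sets of sites. Let $W$ be the real span of the Hermitian operators that act only on a member of $\mathcal S$, and let $m=\dim W$.

**Corollary 3 (Pure states with prescribed marginals).** *If $\kappa^2m\log(2m)\le10^{-10}D$, then every density matrix of condition number at most $\kappa$ has exactly the same marginals on $\mathcal S$ as some pure state. Conversely, this conclusion for any $\kappa>1$ requires $m\le2D$.*

For the maximally mixed state and equal prime-power local dimensions, comparable bounds follow from stabilizer codes (Feng and Ma, 2004). Corollary 3 needs neither restriction. The $1/m$ criterion would give it only for $\kappa^2m^2\lesssim D$.

## 6 Discussion and conclusion

The dimension of the Jacobian kernel accounts for the earlier threshold of order $1/m$. Its position accounts for the improvement: along Gaussian moves, the kernel retains most of every form in nuclear norm, including forms of low rank. Traces can then be matched inside the kernel at every scale, and the remaining error tends to zero.

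**Scope and outlook.** Condition (3) is sufficient and is not necessary for an individual system. The best universal threshold lies between $c/\log(2m)$ and an absolute constant, and we have not closed that gap. The logarithm enters only through Proposition 3. A constant threshold would follow from a method for choosing the moves with the same four bounds and with $\delta$ depending on $\eta$ alone and tending to zero with it.

## Appendix A: Proofs

### A.1 Standard tools

For matrices $B_j$ and vectors $z_j$ of compatible sizes, the norm of the block row $[B_1\ B_2\ \cdots]$ gives

$$
\Big\|\sum_jB_jz_j\Big\|^2\le\Big\|\sum_jB_jB_j^\top\Big\|_2\sum_j\|z_j\|^2 . \tag{4}
$$

We use five Gaussian facts. Below, $\gamma$ has independent standard Gaussian coordinates.

**G1 (Comparison).** If $0\preceq C\preceq C'$ and $\Psi$ is convex, the mean of $\Psi$ under $\mathcal N(0,C)$ is at most its mean under $\mathcal N(0,C')$. To see this, add an independent $\mathcal N(0,C'-C)$ vector and apply Jensen's inequality.

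**G2 (Decoupling).** If $w,u,v$ are independent $\mathcal N(0,C)$ vectors and $\Psi$ is convex, then

$$
\mathbb E\Psi(ww^\top-C)\le\mathbb E\Psi(uv^\top+vu^\top).
$$

Indeed, Jensen's inequality replaces $C$ by $w'w'^\top$ for an independent copy $w'$. The vectors $u,v=(w\pm w')/\sqrt2$ are independent and satisfy $uv^\top+vu^\top=ww^\top-w'w'^\top$.

**G3 (Gaussian series; Tropp, 2015, Theorem 4.1.1).** If $Y=\sum_a\gamma_aY_a$ for fixed $m\times m$ matrices $Y_a$, then

$$
\mathbb E\|Y\|_2\le\sqrt{2\log(2m)\max\{\|\mathbb EYY^\top\|_2,\|\mathbb EY^\top Y\|_2\}} .
$$

**G4 (Khintchine inequality; Buchholz, 2001).** For symmetric $A_i$ and an integer $p\ge1$,

$$
\mathbb E\operatorname{tr}A_\gamma^{2p}\le(2p-1)!!\,\operatorname{tr}\Big(\sum_iA_i^2\Big)^p .
$$

**G5 (Sudakov–Fernique; Vershynin, 2018, Theorem 7.2.11).** If centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Z_a-Z_b)^2$ for all indices $a,b$, then $\mathbb E\sup_aX_a\le\mathbb E\sup_aZ_a$.

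### A.2 Dimension and position of the kernel

**Proof of Proposition 1.** Let $x$ minimize $\|q(x)\|^2$ on the unit sphere, and suppose the minimum $\mu$ is positive. Put $A=A_{q(x)}\ne0$. Take $w\in\ker J(x)$, with its sign chosen so that $x^\top w\ge0$. For $t>0$, homogeneity and (2) give

$$
\|q(x)+t^2q(w)\|^2\ge\mu\|x+tw\|^4\ge\mu(1+t^2\|w\|^2)^2 .
$$

Comparing coefficients of $t^2$ gives $w^\top Aw\ge\mu\|w\|^2$. Hence $A$ has at most $m$ negative eigenvalues. Since $\operatorname{tr}A=0$, their absolute values sum to $\frac12\|A\|_*$, so $\|A\|_*\le2\sqrt m\|A\|_F$.

By (4), $\|A\|_2\le\sqrt{\eta(V)}\|A\|_F$. Therefore

$$
\|A\|_F^2\le\|A\|_2\|A\|_*\le2\sqrt{m\,\eta(V)}\,\|A\|_F^2<\|A\|_F^2,
$$

a contradiction. ∎

**Proof of Proposition 2.** Let $P=I-K$, the projector onto the range of $F(x)$. The nonzero eigenvalues of $F(x)$ are at least $1/4$, so $P\preceq4F(x)$. For $A\in V$,

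$$
\operatorname{tr}(|A|P)\le4N(x)^2\|A\|_*\le\tfrac1{100}\|A\|_* .
$$

Write $A=U|A|$ with $U$ orthogonal. The inequality $\|BB'\|_*\le\|B\|_F\|B'\|_F$ gives

$$
\|AP\|_*\le\big\||A|^{1/2}\big\|_F\,\big\||A|^{1/2}P\big\|_F\le\tfrac1{10}\|A\|_* .
$$

Since $A-KAK=PA+KAP$, it follows that

$$
\|A-KAK\|_*\le\tfrac15\|A\|_*,\qquad \|KAK\|_*\ge\tfrac45\|A\|_* .
$$

In particular, $A\mapsto KAK$ is injective on $V$. The linear functional

$$
KAK\longmapsto\operatorname{tr}\big((A-KAK)S\big)
$$

is thus well defined on $KVK$, and its absolute value is at most $\frac14\|S\|_2\|KAK\|_*$.

By Hahn–Banach and the duality of the nuclear and operator norms, it is represented by a symmetric matrix $R$ with $\|R\|_2\le\frac14\|S\|_2$. This means

$$
\operatorname{tr}(A\,KRK)=\operatorname{tr}(AS)-\operatorname{tr}(A\,KSK)\qquad(A\in V).
$$

Take $C=K(S+R)K$. ∎

### A.3 Gaussian estimates

The variance of the Gram matrix $J(g)J(g)^\top$ involves another Gram matrix of the same kind. Bounding a whole class of them at once avoids a second logarithm.

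Fix $m$, $n$, $\eta$ and $\delta$ as in Proposition 3. Call a tuple $M=(M_1,\dots,M_m)$ of $d\times n$ matrices, with $d$ arbitrary, *admissible* if

$$
\|M_\theta\|_F\le\|\theta\|\ \text{ for all }\theta,\qquad \sum_iM_iM_i^\top\preceq\eta I,\qquad \sum_iM_i^\top M_i\preceq\eta I,
$$

where $M_\theta=\sum_i\theta_iM_i$. Let $\Gamma_M(g)$ be the $m\times m$ matrix with entries $\langle M_ig,M_jg\rangle$.

**Lemma 1 (Gram concentration).** *Every admissible tuple satisfies $\mathbb E\|\Gamma_M(g)-\mathbb E\Gamma_M(g)\|_2\le5\delta$.*

**Proof.** *A derived tuple is admissible.* Define $mn\times n$ matrices $M_i'$ by

$$
M_i'u=\eta^{-1/2}\big(M_i^\top M_ju\big)_{j\le m} .
$$

Then

$$
\|M'_\theta\|_F^2=\eta^{-1}\operatorname{tr}\Big(M_\theta^\top\sum_jM_jM_j^\top M_\theta\Big)\le\|\theta\|^2
$$

and

$$
\sum_iM_i'^\top M_i'=\eta^{-1}\sum_jM_j^\top\Big(\sum_iM_iM_i^\top\Big)M_j\preceq\eta I .
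$$

For $y=(y_j)_{j\le m}\in\mathbb R^{mn}$, inequality (4) gives the remaining condition:

$$
\sum_i\|M_i'^\top y\|^2=\eta^{-1}\sum_i\Big\|\sum_jM_j^\top M_iy_j\Big\|^2\le\sum_{i,j}\|M_iy_j\|^2\le\eta\|y\|^2 .
$$

*The class bounds its own variance.* Let $h$ be the supremum of $\mathbb E\|\Gamma_M(g)\|_2$ over admissible tuples. Since $\Gamma_M(g)\succeq0$ and $\mathbb E\Gamma_M(g)\preceq I$, taking traces shows that $h\le m$.

Let $u,v$ be independent standard Gaussian vectors, and put $Y_{ij}=\langle M_iv,M_ju\rangle$. By G2,

$$
\mathbb E\|\Gamma_M(g)-\mathbb E\Gamma_M(g)\|_2\le\mathbb E\|Y+Y^\top\|_2\le2\,\mathbb E\|Y\|_2 .
$$

Given $u$, the matrix $Y$ is a Gaussian series in $v$. For every $\theta$,

$$
\mathbb E_v\|Y\theta\|^2=\sum_i\|M_i^\top M_\theta u\|^2\le\eta\,\theta^\top\Gamma_M(u)\theta,
$$

$$
\mathbb E_v\|Y^\top\theta\|^2=\sum_j\|M_\theta^\top M_ju\|^2=\eta\,\theta^\top\Gamma_{M'}(u)\theta .
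$$

Apply G3, bound the maximum by the sum, and average over $u$ using Jensen's inequality. Since $\log(2m)\le L$,

$$
\mathbb E\|Y\|_2\le\sqrt{2\log(2m)\cdot2\eta h}\le2\delta\sqrt h .
$$

Thus every admissible tuple has mean deviation at most $4\delta\sqrt h$. Taking the supremum gives $h\le1+4\delta\sqrt h$. As $h$ is finite, $\sqrt h\le1+4\delta\le5/4$, which proves the lemma. ∎

**Proof of Proposition 3.** *(i) and (ii).* The tuple $(A_i)$ is admissible. Its Gram matrix is $J(g)J(g)^\top$, with mean $I$. Lemma 1 gives (i), and G1 then gives (ii). In particular, $\mathbb E\|J(g)\|_2\le5/4$.

*An auxiliary bound.* Apply G4 with $p=L$. We have $(2L-1)!!\le L^L$ and $\operatorname{tr}(\sum_iA_i^2)^L\le m\eta^{L-1}$. Hence

$$
\mathbb E\|A_\gamma\|_2\le\sqrt{L\eta}\,(m/\eta)^{1/(2L)}\le\sqrt e\,\delta\le2\delta . \tag{5}
$$

*(iii).* Apply G2, and then G1 to each of the two vectors. With $u,v$ independent standard Gaussian vectors,

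$$
\mathbb E\|\Pi(ww^\top-C)\|_2\le s\,\mathbb E\|\Pi(uv^\top+vu^\top)\|_2=2s\,\mathbb E\|A_{J(u)v}\|_2 .
$$

Given $u$, the vector $J(u)v$ has covariance at most $\|J(u)\|_2^2I$. By G1 and (5), the right side is at most $2s\cdot\frac54\cdot2\delta=5\delta s$.

*(iv).* By G1 it suffices to treat $w=g$ and $s=1$. Put $\Phi(B)=\sum_iA_iBA_i$ and $T=\{A\in V:\|A\|_*\le1\}$. Then

$$
N(g)^2=\max_{A\in T}g^\top\Phi(|A|)g,
$$

and $\operatorname{tr}\Phi(|A|)\le\eta$ for $A\in T$. Applying G2 to the convex function $B\mapsto\max_{A\in T}\operatorname{tr}(\Phi(|A|)B)$ gives

$$
\mathbb EN(g)^2\le\eta+2\,\mathbb E\max_{A\in T}v^\top\Phi(|A|)u . \tag{6}
$$

Fix $u$. For any symmetric $H$, inequality (4) yields

$$
\|\Phi(H)u\|^2\le\eta\sum_i\|HA_iu\|^2\le\eta\,\|J(u)\|_2^2\|H\|_F^2 .
$$

If $A$ and $B$ have eigenvalues $a_i,b_j$ and orthonormal eigenvectors $e_i,f_j$, then

$$
\big\||A|-|B|\big\|_F^2=\sum_{i,j}(|a_i|-|b_j|)^2\langle e_i,f_j\rangle^2\le\sum_{i,j}(a_i-b_j)^2\langle e_i,f_j\rangle^2=\|A-B\|_F^2 .
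$$

Taking $H=|A|-|B|$ shows that G5 applies on $T$ to

$$
X_A=v^\top\Phi(|A|)u,\qquad Z_A=\sqrt\eta\,\|J(u)\|_2\operatorname{tr}(AA_\gamma).
$$

On $T$ we have $\operatorname{tr}(AA_\gamma)\le\|A_\gamma\|_2$. Combining (5), (6) and $\eta\le\delta^2$ gives

$$
\mathbb EN(g)^2\le\eta+2\sqrt\eta\cdot\tfrac54\cdot2\delta\le6\delta^2 .
$$

Therefore $\mathbb EN(g)\le3\delta$. ∎

### A.4 Convergence to an exact solution

**Proof of Theorems 1 and 2.** *Constants.* Put $c=10^{-10}$, $\ell=\log(2m)$ and $\eta=c/\ell$. Since $1+\log\ell\le\ell$, we have $L\le2\ell+\log(1/c)$. Hence

$$
\delta^2\le c\Big(2+\frac{\log(1/c)}{\log2}\Big)<3.6\cdot10^{-9},
$$

so $\delta\le1/16000$.

*Draws are accepted with probability at least $1/2$.* Condition on the past, and suppose round $k$ reaches Step 2. Then $C_k$ is supported on $\ker J(x_k)$ and $0\preceq C_k\preceq2t_kI$. By Proposition 3(iii) and Markov's inequality, a draw fails the test on $E_{k+1}$ with probability at most

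$$
\frac{10\delta t_k}{t_k/400}=4000\delta\le\tfrac14 .
$$

For $k\ge1$, part (ii) bounds the probability of failing the Jacobian test by $2(1+5\delta)/9\le1/4$. For $k=0$, write $w_0=\sqrt{0.99}\,g$. The test passes if $\|J(g)J(g)^\top-I\|_2\le1/8$, which by (i) fails with probability at most $40\delta$.

This proves the claim about the number of draws. It also shows that conditioning on acceptance at most doubles the mean of a nonnegative function of the draw.

*The residual shrinks.* Every iterate that the procedure produces satisfies

$$
I-x_kx_k^\top\equiv t_kI+E_k,\qquad\|E_k\|_2\le t_k/4 . \tag{7}
$$

This holds at $k=0$. If it holds at $k$, then $w_k\in\ker J(x_k)$ and (2) give

$$
I-x_{k+1}x_{k+1}^\top\equiv t_{k+1}I+S_k-w_kw_k^\top\equiv t_{k+1}I+C_k-w_kw_k^\top\equiv t_{k+1}I+E_{k+1}.
$$

The bound on $E_{k+1}$ is part of the acceptance test.

*The Jacobian stays nondegenerate.* The map $J$ is linear. For $k\ge1$, the smallest singular value of $J(x_k)$ is therefore at least

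$$
0.9-3\sum_{j\ge1}10^{-j}>\tfrac12 . \tag{8}
$$

*The load stays small.* If the procedure halts, set all moves from that round onward to zero. By Proposition 3(iv),

$$
\mathbb E\sum_{k\ge0}N(w_k)\le\sum_{k\ge0}2\cdot3\delta\sqrt{2t_k}\le10\delta .
$$

So the event $\mathcal G=\{\sum_kN(w_k)\le1/20\}$ has probability at least $1-200\delta\ge79/80$. On $\mathcal G$, every iterate has $N(x_k)\le1/20$, because $N$ is a seminorm.

*The procedure does not halt on $\mathcal G$.* Consider a round $k\ge1$. By (8) and the load bound, Proposition 2 applies at $x_k$. By (7),

$$
\|S_k\|_2\le1.24\,t_k,\qquad\|S_k-t_kI\|_2\le0.26\,t_k .
$$

Step 1 thus has a feasible $C$ with $\|C-t_kK_k\|_2\le(0.26+0.31)t_k$. The value found is at most $0.67\,t_k$, so the procedure continues.

*Passage to the limit.* We have $\mathbb E\sum_k\|w_k\|\le2\sum_k\sqrt{2nt_k}<\infty$, so $x_k$ converges almost surely to some $x$. On $\mathcal G$, (7) gives the stated error bound and, in the limit, $xx^\top\equiv I$. Bound (8) also passes to the limit. This proves Theorem 2. Theorem 1 follows because $\mathcal G$ has positive probability. ∎

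### A.5 Sharpness and consequences

Two computations are used below. First, the space of all symmetric $s\times s$ matrices has the orthonormal basis $e_ie_i^\top$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$, $i<j$. Its squares sum to $\frac{s+1}2I$.

Second, the space $V\otimes I_r$ has the orthonormal basis $A_i\otimes I_r/\sqrt r$, so $\eta(V\otimes I_r)=\eta(V)/r$. Identifying a vector with an $n\times r$ matrix $Z$, system (1) for $V\otimes I_r$ says that $ZZ^\top/r\equiv I$ relative to $V$.

**Proof of Proposition 4.** Tensor the space of all symmetric $s\times s$ matrices with $I_{s-1}$. It has the stated $m$ and $\eta$. A solution would be an $s\times(s-1)$ matrix $Z$ with $ZZ^\top=(s-1)I_s$, which is impossible by rank. ∎

**Proof of Corollary 1.** Let $r$ be the stated rank bound. Since $\dim V\le m$, Theorem 1 applies to $V\otimes I_r$ and gives $Z$ with $ZZ^\top/r\equiv I$. Then $X_0^{1/2}ZZ^\top X_0^{1/2}/r$ is the required solution. For the lower bound, prescribe every entry of $X_0=I_s$. ∎

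**Proof of Corollary 2.** Let $a$ and $b$ be the smallest and largest eigenvalues of $S$, and put $B_i=S^{1/2}A_iS^{1/2}$. After an orthogonal change of the basis $(A_i)$, we may assume that the $B_i$ are mutually orthogonal. Each has $\|B_i\|_F\ge a$, so

$$
\sum_i\frac{B_i^2}{\|B_i\|_F^2}\preceq a^{-2}S^{1/2}\Big(\sum_iA_iSA_i\Big)S^{1/2}\preceq\frac{b^2}{a^2}\,\eta(V)I .
$$

Theorem 1 gives $y$ with $y^\top B_iy=\operatorname{tr}B_i=\operatorname{tr}(A_iS)$ for all $i$. Take $x=S^{1/2}y$. ∎

**Proof of Corollary 3.** Let $H_1,\dots,H_m$ be an orthonormal basis of $W$. Conjugation by a tensor product of unitaries preserves $W$, and so fixes $\sum_iH_i^2$. These unitaries act irreducibly on $\mathbb C^D$. Hence $\sum_iH_i^2=(m/D)I$.

Write $\widetilde H$ for the real symmetric matrix by which a Hermitian $H$ acts on $\mathbb C^D=\mathbb R^{2D}$. The matrices $\widetilde H_i/\sqrt2$ are orthonormal, and their span $V$ has $\eta(V)=m/(2D)$.

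Given a density matrix $\rho$ of condition number at most $\kappa$, apply Corollary 2 with $S=\widetilde\rho/2$. This gives $z\in\mathbb C^D$ with $z^*Hz=\operatorname{tr}(H\rho)$ for every $H\in W$. Since $I\in W$, the vector $z$ has unit norm, and its marginals on $\mathcal S$ are those of $\rho$.

Conversely, suppose the conclusion holds for some $\kappa>1$. By scaling, the image of the smooth map $z\mapsto(z^*H_iz)_{i\le m}$ contains $(\operatorname{tr}(H_iS))_{i\le m}$ for every positive definite $S$ of condition number less than $\kappa$. These points form a nonempty open subset of $\mathbb R^m$. A smooth map from $\mathbb R^{2D}$ can cover such a set only if $m\le2D$. ∎
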